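# Sequential rank-one projections: the exact sample size for recovering a spiked matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhang showed that a spiked covariance matrix can be estimated from one random projection of each Gaussian sample. Their error bound tends to zero when the sample size is of larger order than $p^3$. We determine how far this can be reduced when each direction may depend on all earlier observations. Suppose that the spikes take fixed distinct values $\mu_j>0$ with fixed multiplicities $m_j$, and let $p\to\infty$. Then consistent estimation has a sharp threshold at $2Tp^2\log p$ samples, where

$$T=\max_{c\ge0}\Big\{2\sum_j\frac{c_j}{\mu_j}-\sum_{j,l}\frac{2c_jc_l}{m_j+m_l}\Big\}.$$

Below the threshold, every procedure misses some direction of a uniformly random principal subspace almost completely. Above it, a polynomial-time procedure that knows the eigenvalues attains squared Frobenius loss $O(p^2/n)$. Thus $r$ distinct spikes cost asymptotically as much as the weakest one alone, while $r$ equal spikes cost $r$ times as much as one. A parallel result holds for symmetric rank-one projections with unit vectors and Gaussian noise. The constant comes from a sharp matrix inequality, which is proved using quadrature domains.

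## 1. Introduction

In covariance sketching, phase retrieval and array processing, a large low-rank matrix is observed only through quadratic forms. Cai and Zhang [4] and Chen, Chi and Goldsmith [5] showed that such a matrix can be recovered from random rank-one measurements by convex programming.

A notable application in [4] concerns the spiked covariance model. Let

$$A=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad \lambda_1\ge\dots\ge\lambda_r>0,$$

where $U\in\mathbb R^{p\times r}$ has orthonormal columns. The samples $X_t$ are independent $N(0,I_p+A)$, and one observes only

$$\xi_t=\langle\beta_t,X_t\rangle,\qquad t=1,\dots,n. \tag{1.1}$$

For independent Gaussian $\beta_t$ and fixed $\Lambda$, Theorem 4.1 of [4] gives a squared Frobenius error bound with leading term of order $p^3/n$. Estimation of the principal subspace is posed there as an open problem. The companion model is that of symmetric rank-one projections (SROP),

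$$y_t=\beta_t^\top A\beta_t+z_t,\qquad z_t\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2). \tag{1.2}$$

Later work shows that a substantial improvement requires feedback. Azizyan, Krishnamurthy and Singh [2] gave lower bounds for random projections. Saad-Falcon, Ancelin and Romberg [13] considered a simple leading eigenvalue and two projections per sample. They showed that the eigenvector risk is at least of order $p^3/n$ for nonadaptive directions, and is of order $p^2/n$ for adaptive ones after a warm-up of $O(p^2\log p)$ samples. Adaptive versions of (1.2) are analyzed up to logarithmic factors in [8, 9, 12]. These results do not determine how the cost of recovering several spikes depends on the spectrum.

In this paper, we find that cost exactly, over all sequential choices of unit vectors $\beta_t$. Let $\mu_1,\dots,\mu_s$ be the distinct eigenvalues of $\Lambda$, with multiplicities $m_1,\dots,m_s$. Define

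$$T=T(\Lambda)=\max_{c\in[0,\infty)^s}\Big\{2\sum_{j=1}^s\frac{c_j}{\mu_j}-\sum_{j,l=1}^s\frac{2c_jc_l}{m_j+m_l}\Big\},\qquad n^*=\sigma^2Tp^2\log p, \tag{1.3}$$

with $\sigma^2=2$ in model (1.1). For fixed and known $\Lambda$ and $\sigma$, we show that $n^*$ is a sharp threshold for consistent estimation of $A$ and of its range. We also describe what can be learned earlier. With $\kappa n^*$ observations, $0<\kappa<1$, the best attainable squared cosine of the largest principal angle is $p^{\kappa-1+o(1)}$.

In general, $T$ is neither the sum nor the maximum of the costs of the separate eigenspaces. One measurement can serve several eigenspaces, and (1.3) gives the exact extent of this sharing.

Section 2 presents the inequality behind (1.3) and the upper and lower bounds for the SROP model. Section 3 treats spiked covariance matrices. Related work is discussed in Section 4, and all proofs are in Section 5.

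## 2. Matrix recovery under Gaussian noise

We first fix notation. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. Throughout, $\Lambda$ and $\sigma$ are fixed, $p\to\infty$ and $L=\log p$. Constants $C$ may depend on $\Lambda$, $\sigma$ and fixed tolerances, but not on $p$, $n$ or $U$.

In a *sequential design*, each unit vector $\beta_t$ is a measurable function of the earlier observations and of independent randomization. For a matrix $\hat U$ with orthonormal columns, put

$$\operatorname{ov}(\hat U,U)=\lambda_{\min}(U^\top\hat U\hat U^\top U).$$

This overlap is small exactly when some direction in the range of $U$ is nearly orthogonal to the range of $\hat U$.

### 2.1. Schedules and a sharp matrix inequality

Both statistical bounds reduce to the following problem, in which $p$ does not appear.

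**Definition 2.1 (Schedule).** A schedule is a finite sequence $a_1,\dots,a_k\in\mathbb R^r$. Put

$$N_0=I_r,\qquad N_i=N_{i-1}+\Lambda a_ia_i^\top\Lambda,\qquad \tau_i=a_i^\top N_{i-1}^{-1}a_i.$$

Its *cost* is $\sum_i\tau_i$ and its *gain* is $R=\lambda_{\min}(N_k)$.

Informally, $N_i$ records the information gathered about the $r$ spikes, and step $i$ uses $\tau_i\sigma^2p^2$ observations. Recovery requires a gain of about $p$.

**Theorem 2.1.**

1. Every schedule has cost at least $T\log R$.
2. For every $\delta>0$, there are schedules of nonzero vectors with arbitrarily large gain $R$ and cost at most $(1+\delta)T\log R$.

**Remark 2.1.** Keeping a single coordinate of $c$ in (1.3), or dropping the off-diagonal terms, gives

$$\max_j m_j/\mu_j^2\le T\le\sum_j m_j/\mu_j^2.$$

Suppose that $\lambda_r$ has the largest multiplicity, $m$. The objective in (1.3) is then at most $2x/\lambda_r-x^2/m$ with $x=\sum_jc_j$, so $T=m/\lambda_r^2$. In particular,

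$$T=1/\lambda_r^2\ \text{ for distinct spikes},\qquad T=r/\lambda^2\ \text{ for }\Lambda=\lambda I_r.$$

**Remark 2.2.** Both inequalities in Remark 2.1 can be strict. For $\Lambda=\operatorname{diag}(\sqrt2,\sqrt2,1)$, each eigenspace alone has cost one. The maximizer in (1.3) is $c=(9\sqrt2-12,\ 9-6\sqrt2)$, and $T=18-12\sqrt2\approx1.03$.

The ratio of $T$ to the largest separate cost is unbounded. If $\mu_j=2^j$ and $m_j=4^j$, each eigenspace again has cost one, while the choice $c_j=2^j/5$ gives $T\ge s/5$.

### 2.2. The procedure and its upper bound

The basic operation is a noisy product $\mathcal M_\tau(x)$, which estimates $Ax$ with precision $\tau>0$. Set $\mathcal M_\tau(0)=0$. For $x\ne0$, take an orthonormal basis $w_1=x/|x|,w_2,\dots,w_p$ and let $M=\lceil\tau\sigma^2p/2\rceil$. Let $\bar y_1$ be the average of $2M$ observations at $w_1$. For $i\ge2$, let $\bar y_i^\pm$ be the average of $M$ observations at $(w_1\pm w_i)/\sqrt2$. Define

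$$\mathcal M_\tau(x)=|x|\Big(\bar y_1w_1+\frac12\sum_{i\ge2}(\bar y_i^+-\bar y_i^-)w_i\Big). \tag{2.1}$$

This estimate is unbiased and uses at most $\tau\sigma^2p^2+2p$ observations. It is applied to matrices column by column.

Fix a schedule of nonzero vectors and a constant $C_0$, both specified in Section 5.3. Draw independent uniform unit vectors $v_1,\dots,v_r$ and start from

$$W^{(0)}=\frac{L^{1/4}}{2\sqrt r}\,\mathcal M_{\sqrt L}([v_1,\dots,v_r]).$$

One *cycle* turns $W^{(\ell-1)}$ into $W^{(\ell)}$ as follows.

1. To column $l$, apply in turn the maps $x\mapsto(\mathcal M_1(x)-\mu_jx)/(\lambda_l-\mu_j)$ for all $\mu_j\neq\lambda_l$. Divide the resulting matrix by $C_0$ and call it $W_0$.
2. For $i=1,\dots,k$, set $W_i=W_{i-1}+\mathcal M_{\tau_i}(W_{i-1}N_{i-1}^{-1}a_i)\,(\Lambda a_i)^\top$.
3. Return $W^{(\ell)}=\frac12\sqrt R\,W_kN_k^{-1}$.

After the last cycle, let $V$ be an orthonormal basis for the range of $\mathcal M_{L^{3/4}}(W^{(\ell)})$. Use the remaining observations to compute $Y=\mathcal M_\tau(V)$. Set $\hat A=Y(V^\top Y)^{-1}Y^\top$, and let $\hat U$ be an orthonormal basis for the range of $Y$. If a rank deficiency occurs, the output is arbitrary. The number of arithmetic operations is polynomial in $p$ and $n$.

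**Theorem 2.2 (Upper bound).** Consider (1.2) with $\Lambda$ and $\sigma$ known, and fix $\varepsilon>0$. The following statements hold with probability tending to one, uniformly in $U$.

1. If $n\ge(1+\varepsilon)n^*$, the procedure can be run with at most $n$ observations so that
$$\|\hat A-A\|_F^2+\|\hat U\hat U^\top-UU^\top\|_F^2\le Cp^2/n.$$
2. If $n\ge\kappa n^*$ for a fixed $\kappa\in(0,1)$, the cycles can be stopped within $n$ observations so that an orthonormal basis $\hat U$ for the range of $W^{(\ell)}$ satisfies $\operatorname{ov}(\hat U,U)\ge p^{\kappa-1-\varepsilon}$.

### 2.3. Lower bound

No sequential design improves on the threshold or the exponent in Theorem 2.2.

**Theorem 2.3 (Lower bound).** Consider (1.2) with $U$ uniformly distributed. Fix $\kappa\in(0,1)$ and $\varepsilon>0$, and let $n\le\kappa n^*$. Take any sequential design, any estimator $\hat A$, and any estimator $\hat U$ with at most $\log p$ orthonormal columns. All of them may use $\Lambda$ and $\sigma$. If $p\ge p_0(\Lambda,\sigma,\kappa,\varepsilon)$, then each of the inequalities

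$$\operatorname{ov}(\hat U,U)\le p^{\kappa-1+\varepsilon},\qquad \|\hat A-A\|_F\ge\lambda_r-\varepsilon$$

holds with probability at least $1-\exp(-\log^5p)$.

Since these are average-case bounds, each also holds for some fixed $U$, which may depend on the procedure.

## 3. Application to spiked covariance estimation

We now return to (1.1), where there is no loss in taking $|\beta_t|=1$. Given $\beta_t$, the statistic $\xi_t^2-1$ is unbiased for $\beta_t^\top A\beta_t$ and has variance $2(1+\beta_t^\top A\beta_t)^2$. We use it in place of $y_t$ in (2.1).

**Theorem 3.1.** Theorems 2.2 and 2.3 hold in model (1.1) with $\sigma^2=2$. In particular, for fixed and known $\Lambda$, consistent estimation of the covariance matrix in Frobenius norm, or of its principal subspace, has a sharp threshold at

$$n^*=2\,T(\Lambda)\,p^2\log p.$$

The lower bound applies to all procedures based on the $\xi_t$, including those that do not average their squares.

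**Remark 3.1.** Just above the threshold, the squared loss is already $O(1/\log p)$. Just below it, the squared loss for the covariance matrix is at least $\lambda_r^2-o(1)$, which is the loss from omitting the weakest spike. The rate $p^2/n$ is therefore unattainable throughout the range $p^2\ll n\le(1-\varepsilon)n^*$.

## 4. Discussions

The closest work on the covariance model is [13]. Its adaptive lower bound uses Assouad's lemma and does not exclude consistency when $n/p^2\to\infty$. For $r=1$, model (1.2) is the bandit phase retrieval model of Lattimore and Hao [9]. Rajaraman et al. [12] study its burn-in period, and that of other single-index models, up to logarithmic factors. Our main contribution is the exact dependence on an arbitrary fixed positive spectrum.

Noisy power iteration is analyzed in [7] and is implemented from scalar queries in [8]. The ability of one Krylov sequence to find eigenvectors with distinct eigenvalues is classical; see [10]. Simchowitz, El Alaoui and Recht [16] proved logarithmic lower bounds for exact matrix–vector queries to a deformed Wigner matrix. We borrow their device of appending the estimator to the queries and tracking the overlap with the spikes.

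Our lower bound linearizes the model at a posterior mean, in the manner of the extended Kalman filter. It repairs the linearization by revealing a few projections of the parameter, an idea related to pinning [11]. The accumulated information is measured in the manner of Sibson [15].

Theorem 2.1 can be viewed as a several-point analogue of Carleman's resolvent inequality [6]. The relation between rational conformal maps and quadrature identities, and the corresponding inequalities for subharmonic functions, are classical [1, 14]. We prove the case needed here directly.

The results have three limitations. The procedure uses the exact eigenvalues. The asymptotics are not uniform in $\Lambda$, so they do not cover growing rank or eigengaps that shrink with $p$. Finally, the constant multiplying $p^2/n$ has not been optimized.

## 5. Proofs

We treat the two models together, which also proves Theorem 3.1. In (1.1), the signs of the $\xi_t$ are independent fair coins and can be absorbed into the randomization. With $y_t=\log\xi_t^2$, both models take the form

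$$y_t=F(\beta_t^\top A\beta_t)+z_t, \tag{5.1}$$

where the $z_t$ are i.i.d. with density $\varphi$. In (1.2), $F(x)=x$ and $\varphi$ is Gaussian. In (1.1), $F(x)=\log(1+x)$ and $\varphi(y)=(2\pi)^{-1/2}\exp(y/2-e^y/2)$. Form (5.1) is used only for the lower bound.

### 5.1. Technical tools

In both models, $\varphi$ is positive, bounded and log-concave, and $\int\sup_{|h|\le1}\varphi(y-h)\,dy<\infty$. For fixed $q>1$, as $h\to0$,

$$D_q(h):=\int\varphi(y-h)^q\varphi(y)^{1-q}dy=1+\frac{q(q-1)}{2\sigma^2}h^2+O(|h|^3). \tag{5.2}$$

Indeed, $D_q(h)$ equals $\exp\{q(q-1)h^2/(2\sigma^2)\}$ in (1.2) and $(qe^{(q-1)h}-(q-1)e^{qh})^{-1/2}$ in (1.1).

**Lemma 5.1.** If $X$ has a log-concave density with respect to a standard Gaussian measure, then $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{|v|^2/2}$ for all $v$.

*Proof.* By the Brascamp–Lieb inequality [3], every such law has covariance at most $I$. This applies to all exponential tilts of $X$. Hence the log moment generating function has Hessian at most $I$. ∎

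**Lemma 5.2.** For each $q>1$ there is $\varsigma_0>0$ with the following property. If $0\le\varsigma\le\varsigma_0$ and $\mathbb Ee^{tH}\le e^{t^2\varsigma^2/2}$ for all real $t$, then

$$\int\big(\mathbb E\varphi(y-H)^q\big)^{1/q}dy\le1+\frac{q(q-1)}{2\sigma^2}\varsigma^2.$$

*Proof.* By (5.2), choose $h_0>0$ such that $D_q(h)\le1+q^{3/2}(q-1)h^2/(2\sigma^2)$ for $|h|\le h_0$. Split the range of $H$ into $[-h_0,h_0]$ and unit intervals, and use subadditivity of $x^{1/q}$.

By Jensen's inequality for the measure $\varphi(y)dy$, and since $\mathbb EH^2\le\varsigma^2$, the central part contributes at most

$$\big(\mathbb E[D_q(H)1_{\{|H|\le h_0\}}]\big)^{1/q}\le1+\frac{q^{1/2}(q-1)}{2\sigma^2}\varsigma^2.$$

The other intervals contribute at most $C\sum_{l\ge0}\exp\{-(h_0+l)^2/(2q\varsigma^2)\}=o(\varsigma^2)$. ∎

**Lemma 5.3.** Let $x\in\mathbb R^p$ and $W\in\mathbb R^{p\times r}$ be determined before a call to (2.1), and put $e=\mathcal M_\tau(x)-Ax$. For $t\ge1$, with conditional probability at least $1-Cp^{-1/2}-Ct^{-2}$,

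$$\tau|e|^2\le(1+p^{-1/4})|x|^2+C|U^\top x|^2, \tag{5.3}$$

$$\sqrt\tau\,|W^\top e|\le p^{-1/4}\|W\||x|,\qquad \sqrt\tau\,|U^\top e|\le tp^{-1/2}|x|. \tag{5.4}$$

Here $C$ depends only on $\Lambda$ and $\sigma$.

*Proof.* Assume $x\neq0$. In the basis $(w_i)$, the coordinates of $\sqrt{\tau p}\,e/|x|$ are independent and centered, with bounded fourth moments. The $i$th variance is at most

$$(1+w_1^\top Aw_1+w_i^\top Aw_i)^2\le1+Cw_1^\top Aw_1+Cw_i^\top Aw_i.$$

Thus $\tau\mathbb E|e|^2\le(1+C/p)|x|^2+C|U^\top x|^2$. Also, $\operatorname{Var}(\tau|e|^2)\le C|x|^4/p$ and $\tau\mathbb Eee^\top\preceq C|x|^2I/p$. Chebyshev's inequality gives all three bounds. ∎

The last tool comes from the optimization problem (1.3). Put $d_j=1/\mu_j$. The objective is at most $\sum_j(2c_jd_j-c_j^2/m_j)$, so a maximizer $c$ exists. It is nonzero because $T>0$. Define

$$f(z)=\sum_l\frac{2c_l}{z+m_l}.$$

The first-order conditions give

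$$f(m_j)\ge d_j\ \text{ with equality if }c_j>0,\qquad T=\sum_jc_jd_j=\sum_{j,l}\frac{2c_jc_l}{m_j+m_l}. \tag{5.5}$$

Set $\alpha_j=-2c_jf'(m_j)\ge0$. Symmetrizing in $j$ and $l$ shows that

$$\sum_j\alpha_jm_j=\sum_{j,l}\frac{4c_jc_lm_j}{(m_j+m_l)^2}=T. \tag{5.6}$$

Terms with $\alpha_j=0$ are omitted below, and $d^2w$ denotes area measure.

**Lemma 5.4 (Quadrature inequality).** The set $\Omega=f(\{\operatorname{Re}z>0\})$ is bounded, and for every $\zeta\in\mathbb C$,

$$\sum_j\alpha_j\log|1-\zeta/d_j|^2\le\frac1\pi\int_\Omega\log|1-\zeta/w|^2\,d^2w.$$

*Proof.* For $z,z'$ in the closed right half-plane,

$$f(z)-f(z')=(z'-z)\sum_l\frac{2c_l}{(z+m_l)(z'+m_l)}.$$

As $l$ varies, each of $\arg(z+m_l)$ and $\arg(z'+m_l)$ stays in an interval of length less than $\pi/2$. The nonzero summands therefore lie in an open half-plane whose boundary passes through zero, and the sum does not vanish. So $f$ is injective on the closed half-plane and has nonzero derivative there.

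Moreover, $\operatorname{Re}f>0$ there, and $f(z)\sim2\sum_lc_l/z$ at infinity. Hence $\Omega$ is a bounded smooth Jordan domain, symmetric about the real axis, with $0\in\partial\Omega$. It contains each $d_j$ with $\alpha_j>0$.

On the imaginary axis, $\overline{f(z)}=f(-z)$. For $g$ analytic near $\overline\Omega$, Green's formula, the residue theorem and (5.5) give

$$\frac1\pi\int_\Omega g\,d^2w=\frac1{2\pi i}\oint_{\partial\Omega}g(w)\bar w\,dw=\sum_{\operatorname{Re}z>0}\operatorname{Res}\big[g(f(z))f(-z)f'(z)\big]=\sum_j\alpha_jg(d_j). \tag{5.7}$$

Define

$$u_0(\zeta)=\frac1\pi\int_\Omega\log|\zeta-w|^2d^2w,\qquad u(\zeta)=u_0(\zeta)-\sum_j\alpha_j\log|\zeta-d_j|^2.$$

The function $u_0$ is $C^1$ on $\mathbb C$ and even in $y=\operatorname{Im}\zeta$, and its Laplacian equals $4$ in $\Omega$. Applying (5.7) to a branch of $\log(\zeta-w)$ shows that $u=0$ outside $\overline\Omega$. Hence $u$ and $\nabla u$ vanish on $\partial\Omega$.

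On $\Omega\cap\{y>0\}$, the function $\partial_yu$ is harmonic and is at most $\partial_yu_0$, which vanishes on the real axis. Its upper limit at every boundary point is thus at most zero. By the maximum principle, $\partial_yu\le0$ on this set. Integrating vertically up to $\partial\Omega$ and using symmetry gives $u\ge0$ everywhere. The assertion is the inequality $u(\zeta)\ge u(0)=0$. ∎

### 5.2. Proof of Theorem 2.1

We first record how schedules are joined. Suppose that one schedule ends with $N\succeq\Delta$, where $\Delta$ is positive and diagonal. Let $(a_i')$ be another schedule, with matrices $N_i'$, and append the vectors $\Delta^{1/2}a_i'$ to the first. Since $\Delta$ commutes with $\Lambda$, the new matrices dominate $\Delta^{1/2}N_i'\Delta^{1/2}$. The added cost is therefore at most the cost of $(a_i')$.

**Part 1.** Let $\Theta=[I_r,\Lambda a_1,\dots,\Lambda a_k]$, and let $\Theta_{(i)}$ consist of its first $r+i$ columns. Then $\Theta_{(i)}\Theta_{(i)}^\top=N_i$.

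Define a square matrix $K$ of order $r+k$ as follows. Its first $r$ columns are zero, and column $r+i$ is $\Theta_{(i-1)}^\top N_{i-1}^{-1}a_i$, padded with zeros. This matrix is strictly upper triangular. With $E=[I_r,0]$,

$$\|K\|_F^2=\sum_i\tau_i,\qquad \Theta=E+\Lambda\Theta K.$$

Consequently, row $l$ of $\Theta$ equals row $l$ of $E(I-\lambda_lK)^{-1}$.

Let $G\in\mathbb C^{(r+k)\times r}$ have independent circular complex Gaussian entries of variance $1/(r+k)$. Let $\zeta_i$ be the eigenvalues of $K'=K+GE$. For $w\neq0$, put

$$\Psi(w)=\mathbb E\log|\det(I-K'/w)|^2=\mathbb E\sum_i\log|1-\zeta_i/w|^2.$$

We use three times the following consequence of Jensen's formula: for a polynomial $h$, the mean of $\log|h|$ on the unit circle is at least $\log|h(0)|$.

First, $tG$ has the same law as $G$ when $|t|=1$, and $\det(I-K/w)=1$. Hence $\Psi\ge0$. Let $\mathbb D$ be a disc of radius $\varrho$, centered at zero, that contains $\Omega$. Integration in polar coordinates gives

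$$\frac1\pi\int_{\mathbb D}\log|1-\zeta/w|^2d^2w=\int_0^{\varrho^2}\log_+(|\zeta|^2/t)\,dt\le|\zeta|^2.$$

The integral of the absolute value is at most $C(1+|\zeta|)$, so Fubini's theorem applies. Lemma 5.4 and Schur's inequality $\sum_i|\zeta_i|^2\le\|K'\|_F^2$ now yield

$$\sum_j\alpha_j\Psi(d_j)\le\frac1\pi\int_\Omega\Psi\,d^2w\le\frac1\pi\int_{\mathbb D}\Psi\,d^2w\le\mathbb E\|K'\|_F^2=\sum_i\tau_i+r. \tag{5.8}$$

Next we bound $\Psi(d_j)$ from below. We have

$$\det(I-\mu_jK')=\det\big(I_r-\mu_jE(I-\mu_jK)^{-1}G\big).$$

Let $\Theta_j$ be the rows of $\Theta$, and $G_j$ the columns of $G$, with indices in $\{l:\lambda_l=\mu_j\}$. Averaging over a phase multiplying the other columns of $G$, and then over a phase multiplying the identity, gives

$$\Psi(d_j)\ge\mathbb E\log|\det(I_{m_j}-\mu_j\Theta_jG_j)|^2\ge\mathbb E\log|\det(\mu_j\Theta_jG_j)|^2.$$

The columns of $\Theta_jG_j$ are independent Gaussian vectors with covariance $\Theta_j\Theta_j^\top/(r+k)\succeq RI/(r+k)$. The last expectation is therefore at least $m_j\log(R/(r+k))-C$. By (5.6) and (5.8),

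$$T\log\frac R{r+k}\le\sum_i\tau_i+C,$$

where $C$ depends only on $\Lambda$.

Finally, join $\ell$ copies of the schedule. The result has length $\ell k$, gain at least $R^\ell$ and cost at most $\ell\sum_i\tau_i$. Apply the last inequality to it, divide by $\ell$ and let $\ell\to\infty$.

**Part 2.** The function $f$ decreases to zero on the positive axis. By (5.5), there are distinct numbers $\gamma_j\ge m_j$ with $f(\gamma_j)=d_j$, and $\gamma_j=m_j$ whenever $c_j>0$. The Cauchy matrix $\Gamma=(2/(\gamma_j+\gamma_l))_{j,l}$ is positive definite and satisfies $\Gamma c=d$. Hence $d^\top\Gamma^{-1}d=T$.

For $h>0$, put

$$D=\operatorname{diag}(e^{h\gamma_j/2}),\qquad \Gamma_h=\Big(\frac1{e^{h(\gamma_j+\gamma_l)/2}-1}\Big)_{j,l}.$$

Then $D\Gamma_hD=\Gamma_h+\mathbf 1\mathbf 1^\top$, and $h\Gamma_h\to\Gamma$ as $h\to0$. Fix $h$ such that $\Gamma_h\succ0$ and $d^\top\Gamma_h^{-1}d\le(1+\delta/2)Th$. Fix $\epsilon_0>0$ such that $\epsilon_0^2D\Gamma_hD\preceq I$.

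Choose one coordinate from each eigenspace of $\Lambda$, and identify their span with $\mathbb R^s$. On these coordinates take $a_i=\epsilon_0D^id$ for $i\le k$, so that $\Lambda a_i=\epsilon_0D^i\mathbf 1$. By induction, $N_{i-1}\succeq\epsilon_0^2D^i\Gamma_hD^i$ on this subspace. Each step therefore costs at most $(1+\delta/2)Th$. At the end, $N_k\succeq C^{-1}\operatorname{diag}(e^{khm_j})$ on the chosen coordinates, with $C$ independent of $k$. The other coordinates are unchanged.

Join these schedules over all $M=\prod_jm_j$ choices of coordinates. A coordinate in eigenspace $j$ is chosen $M/m_j$ times. The gain is thus at least $C^{-M}e^{khM}$, and the cost is at most $(1+\delta/2)TkhM$. Letting $k$ grow proves the claim. ∎

### 5.3. Proof of Theorem 2.2

Whenever (5.3) holds, $|\mathcal M_1(x)|\le C|x|$. We can therefore choose $C_0$, independently of the schedule, so that $\|W^{(\ell-1)}\|\le1$ implies $\|W_0\|\le1$ whenever (5.3) holds for the calls in step 1.

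Put $\rho=\sqrt R/(2C_0)$ and fix a small $\delta>0$. By Theorem 2.1, choose the schedule so that

$$\rho>1,\qquad \sum_i\tau_i+r^2+1\le(1+\delta)T\log\rho^2.$$

For large $p$, the start and the first $\ell$ cycles use at most

$$(1+\delta)\sigma^2Tp^2\log\rho^{2\ell}+Cp^2\sqrt L \tag{5.9}$$

observations. Let $\ell^*$ be the largest $\ell$ with $\rho^{2\ell}\le p/L$.

Apply Lemma 5.3 to each of the $O(L)$ calls, taking $W=W_{i-1}$ in step 2. Use $t=\ell L^{1/8}$ in cycle $\ell$, and $t=L^{1/8}$ outside the cycles. The total failure probability is $O(Lp^{-1/2}+L^{-1/4})$.

Let $\mathcal D$ be the map on $r\times r$ matrices that erases the entries $(l,l')$ with $\lambda_l\ne\lambda_{l'}$. It is an idempotent contraction. The matrix

$$\Xi=\frac{\sqrt p}{2\sqrt r}\,\mathcal D\big(\Lambda U^\top[v_1,\dots,v_r]\big)$$

has a law that does not depend on $U$. It converges in law to a block-diagonal Gaussian matrix that is almost surely invertible. So, with probability tending to one, the singular values of $\Xi$ lie in $[L^{-1/16},L^{1/16}]$ and $\sqrt p\,|U^\top v_l|\le L^{1/16}$ for all $l$. We work on the intersection of all these events.

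We claim that $\|W^{(\ell)}\|\le1$ and $\|U^\top W^{(\ell)}\|\le2L^{-3/16}$ for $0\le\ell\le\ell^*$, and that

$$\big\|\sqrt p\,\rho^{-\ell}U^\top W^{(\ell)}-L^{1/4}\Xi\big\|\le CL^{1/8},\qquad1\le\ell\le\ell^*. \tag{5.10}$$

For $\ell=0$, the first two bounds follow from (5.3) and (5.4). The latter also gives $\sqrt p\,\mathcal D(U^\top W^{(0)})=L^{1/4}\Xi+O(L^{1/8})$.

Suppose that the claim holds before cycle $\ell$. We show by induction on $i$ that

$$W_i^\top W_i\preceq N_i+o(1)I,\qquad U^\top W_i=o(1),$$

uniformly in $\ell$. This holds for $i=0$ by the choice of $C_0$ and by (5.4). Given the statement for $i-1$, the input $x=W_{i-1}N_{i-1}^{-1}a_i$ has $|x|^2\le\tau_i+o(1)$ and $U^\top x=o(1)$. By (5.3) and (5.4), its noisy product $x'$ satisfies

$$|x'|^2\le1+o(1),\qquad W_{i-1}^\top x'=o(1),\qquad U^\top x'=o(1).$$

This proves the statement for $i$. It follows that $\|W^{(\ell)}\|^2\le1/4+o(1)$.

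Now follow the signal through the cycle. If all products were exact, step 1 would give $U^\top W_0=B$, where $B=\mathcal D(U^\top W^{(\ell-1)})/C_0$ commutes with $\Lambda$. Step 2 would give $U^\top W_i=BN_i$, because

$$BN_{i-1}+\Lambda Ba_ia_i^\top\Lambda=BN_i.$$

The errors enter linearly through the vectors $U^\top e$, with fixed coefficients, and all inputs have bounded norm. Hence

$$U^\top W^{(\ell)}=\rho\,\mathcal D(U^\top W^{(\ell-1)})+O(\ell L^{1/8}p^{-1/2}).$$

Iterating and using $\sum_\ell\ell\rho^{-\ell}<\infty$ proves (5.10). This implies the bound on $\|U^\top W^{(\ell)}\|$ and completes the induction. It also gives

$$\sigma_{\min}(U^\top W^{(\ell)})\ge\tfrac12L^{3/16}\rho^\ell p^{-1/2}. \tag{5.11}$$

For part 2, stop at the largest $\ell$ with $\rho^{2\ell}\le p^{\kappa/(1+2\delta)}$. By (5.9), this is within the budget. Since $W^{(\ell)}W^{(\ell)\top}\preceq\hat U\hat U^\top$, the result follows from (5.11) when $\delta$ is small.

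For part 1, take $\delta=\varepsilon/2$ and stop at $\ell^*$. The $r$th singular value of $AW^{(\ell^*)}$ is at least $L^{-5/16}/C$. Its noisy version with precision $L^{3/4}$ has error $O(L^{-3/8})$ and uses $o(n^*)$ observations. Thus $\|VV^\top-UU^\top\|=o(1)$ and $V^\top AV\succeq\lambda_rI/2$.

By (5.9), a fixed fraction of the observations remains. We may therefore take $\tau\ge n/(Cp^2)$ in the last product, so that $\|Y-AV\|_F^2\le Cp^2/n$. The matrix $AV$ has the same range as $U$, and

$$A=AV(V^\top AV)^{-1}V^\top A.$$

The singular values of $AV$ and $V^\top AV$ are bounded above and away from zero. Replacing $AV$ by $Y$ thus changes both this expression and the range projection by $O(\|Y-AV\|_F)$. ∎

### 5.4. Proof of Theorem 2.3

By conditioning on its randomization, assume that the procedure is deterministic. Append the columns of $\hat U$ as further queries $\beta_{n+1},\dots,\beta_{n'}$, where $n'\le n+L$. Fix $q>1$ and $\delta>0$ such that

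$$\kappa':=\kappa q^3(1+4\delta)^2<\min(1,\kappa+\varepsilon).$$

We will extract from the design a schedule of cost at most $\kappa'T\log p$ whose gain controls the overlap.

**Step 1: A Gaussian representation of the prior.** Let $\theta\in\mathbb R^{p\times r}$ be standard Gaussian, with Gram–Schmidt factorization $\theta=UB$. Then $U$ is uniform and independent of $B$. The entries of $B$ on and above the diagonal are independent, with $B_{ll}\sim\chi_{p-l+1}$ and the others standard normal. Their densities are bounded below within distance one of the corresponding entries of $\sqrt pI$. Hence the event

$$\mathcal E=\{\|B-\sqrt pI\|\le p^{-1/2}\}$$

has probability at least $p^{-C}$. Let $P$ be the joint law of $(\theta,y_1,\dots,y_{n'})$ when $\theta$ is conditioned on $\mathcal E$ and the data follow (5.1). Under $P$, the matrix $U$ is still uniform.

Put $x_t=\theta^\top\beta_t$ and $\psi(x)=F(x^\top\Lambda x/p)$. In both models,

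$$\nabla\psi(x)=\frac2pF'(x^\top\Lambda x/p)\,\Lambda x,\qquad0<F'\le1,\qquad\|\nabla^2\psi\|\le C/p. \tag{5.12}$$

On $\mathcal E$, the true location $\eta_t=\psi(\sqrt pU^\top\beta_t)$ of $y_t$ therefore satisfies $|\eta_t-\psi(x_t)|\le C/p$.

**Step 2: Linearized experiments.** Fix a deterministic set $S\subseteq\{1,\dots,n'\}$, to be viewed as the times at which $x_t$ is revealed. Let $\Pi_t$ be the projection onto the span of $\{\beta_i:i\in S,\ i\le t\}$. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and $\Pi_t\theta$.

Define a law $Q_S$ recursively. The matrix $\theta$ is standard Gaussian, without conditioning. Put

$$\hat x_t=\mathbb E_{Q_S}(x_t\mid\mathcal F_{t-1}),\qquad b_t=\begin{cases}x_t,&t\in S,\\ \hat x_t,&t\notin S,\end{cases}\qquad g_t=\nabla\psi(b_t),$$

and generate

$$y_t=\nu_t+z_t,\qquad \nu_t=\psi(b_t)+g_t^\top(x_t-b_t).$$

Given $\mathcal F_t$, the points $b_1,\dots,b_t$ are fixed and $\nu_1,\dots,\nu_t$ are affine in $(I-\Pi_t)\theta$. Relative to Gaussian measure, the conditional density of $(I-\Pi_t)\theta$ is proportional to $\prod_{i\le t}\varphi(y_i-\nu_i)$, and is therefore log-concave.

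We use this version of the conditional law, so that all the quantities above are defined for every $(\theta,y)$. Note that $\hat x_t$ and $\Pi_{t-1}$ depend on $S$ only through its elements smaller than $t$. By Lemma 5.1,

$$Q_S(|x_t-\hat x_t|>L\mid\mathcal F_{t-1})\le2re^{-L^2/(2r)}. \tag{5.13}$$

Define also

$$w_t=(I-\Pi_t)\beta_t,\qquad J_t=\sigma^{-2}\sum_{i\le t}|w_i|^2g_ig_i^\top,$$

$$G_t=L^7I+\theta^\top\Pi_t\theta,\qquad H_t=2L^7I+J_t.$$

In particular, $w_t=0$ for $t\in S$.

**Step 3: Comparison with the true experiment.** Given $(\theta,y)$, select $S$ recursively by including $t$ exactly when at least one of the following holds:

- (a) $|x_t-\hat x_t|>L$;
- (b) $|G_{t-1}^{-1/2}\theta^\top(I-\Pi_{t-1})\beta_t|>\delta$;
- (c) $t>n$.

Let $\mathcal E_S$ be the event that $\mathcal E$ holds and the selected set is $S$. These events partition $\mathcal E$.

For the selected set, $\nu_t$ is a function of $(\theta,y_1,\dots,y_{t-1})$, and $|x_t-b_t|\le L$ for every $t$. By (5.12), on $\mathcal E$,

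$$|\eta_t-\nu_t|\le CL^2/p,\qquad|g_t|\le Cp^{-1/2}. \tag{5.14}$$

Let $\mathcal L=\prod_{t\le n'}\varphi(y_t-\eta_t)/\varphi(y_t-\nu_t)$, computed for the selected set. Successive conditioning and (5.2), applied to $D_2$, give

$$\mathbb E_P\mathcal L\le(1+CL^4/p^2)^{n'}\le e^{CL^5}.$$

Thus $P(\mathcal L>e^{L^6})\le e^{-L^6/2}$. On $\mathcal E_S$ we have $dP/dQ_S\le p^C\mathcal L$.

Let $\mathcal B_S$ be the part of $\mathcal E_S$ on which the following statement fails:

$$G_t\preceq q^3H_t\quad\text{for all }t\le n'. \tag{5.15}$$

The preceding bounds give

$$P\Big(\bigcup_S\mathcal B_S\Big)\le e^{-L^6/2}+e^{2L^6}\sum_SQ_S(\mathcal B_S). \tag{5.16}$$

Consider first the sets with $|S|=k>L^5$. Each time satisfying (b) multiplies $\det G_t$ by at least $1+\delta^2$. Since $I\preceq G_t\preceq2pI$ on $\mathcal E$, at most $CL$ times satisfy (b) or (c). So, on $\mathcal E_S$, at least $k/2$ elements of $S$ satisfy (a).

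For $t\in S$, event (a) belongs to $\mathcal F_t$. By (5.13) and a union bound over subsets of $S$,

$$Q_S(\mathcal E_S)\le2^ke^{-kL^2/C}.$$

There are at most $e^{3Lk}$ sets of size $k$. The sets with $|S|>L^5$ therefore contribute at most $e^{-L^7/C}$ to the sum in (5.16).

**Step 4: A supermartingale for the remaining sets.** Fix $S$ and a unit vector $v\in\mathbb R^r$, and work under $Q_S$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\theta(I-vv^\top)$. Let $\pi_t$ be the conditional density of $(I-\Pi_t)\theta v$ given $\mathcal G_t$, relative to standard Gaussian measure on the range of $I-\Pi_t$. As in Step 2, it is bounded and log-concave.

Let $Z_t$ be the $L^q$ norm of $\pi_t$ under that Gaussian measure. Then $Z_t\ge1$ and $Z_0=1$. With $\vartheta=(q-1)/(2q^2)$, we claim that

$$M_t=2^{-|S\cap\{1,\dots,t\}|}\,Z_t\exp\big\{\vartheta\big(|\Pi_t\theta v|^2-q^3v^\top J_tv\big)\big\}\,1_{\{|g_i|\le\varsigma_0\text{ for all }i\le t\}}$$

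is a supermartingale for $(\mathcal G_t)$.

Suppose that $t\notin S$. Then $g_t$ is $\mathcal G_{t-1}$-measurable, and we may assume $|g_t|\le\varsigma_0$. By Bayes' formula, $\pi_t$ is $\pi_{t-1}\varphi(y_t-\nu_t)$ divided by the predictive density of $y_t$. That density cancels in the conditional expectation, so

$$\mathbb E(Z_t\mid\mathcal G_{t-1})=Z_{t-1}\int\big(\tilde{\mathbb E}\varphi(y-\nu_t)^q\big)^{1/q}dy.$$

Here $\tilde{\mathbb E}$ refers to the law whose density relative to Gaussian measure is proportional to $\pi_{t-1}^q$. This density is again log-concave.

As a function of $(I-\Pi_{t-1})\theta v$, the location $\nu_t$ is affine with gradient $(g_t^\top v)w_t$. Apply Lemmas 5.1 and 5.2 to $\nu_t-\tilde{\mathbb E}\nu_t$, with $\varsigma=|w_t||g_t^\top v|$. They bound the integral by

$$\exp\{q(q-1)\varsigma^2/(2\sigma^2)\}=\exp\{\vartheta q^3v^\top(J_t-J_{t-1})v\},$$

as required.

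Suppose that $t\in S$. Then $J_t=J_{t-1}$, and $y_t$ carries no information on $\theta$ beyond $x_t$. If $\Pi_t=\Pi_{t-1}$, then $\pi_t=\pi_{t-1}$ and the claim is immediate.

Otherwise one new orthonormal coordinate $\omega$ of $\theta v$ is revealed, and $|\Pi_t\theta v|^2$ increases by $\omega^2$. The density $\pi_t$ is the normalized section $\pi_{t-1}(\omega,\cdot)$. Write $\phi$ for the standard normal density and $q'=q/(q-1)$. Hölder's inequality gives

$$\mathbb E(Z_te^{\vartheta\omega^2}\mid\mathcal G_{t-1})=\int\|\pi_{t-1}(\omega,\cdot)\|_q\,e^{\vartheta\omega^2}\phi(\omega)\,d\omega\le Z_{t-1}(1-2\vartheta q')^{-1/(2q')}.$$

The last factor equals $(q')^{1/(2q')}\le2$. This proves the claim.

By the maximal inequality for nonnegative supermartingales and (5.14),

$$Q_S\big(\mathcal E_S\cap\{|\Pi_t\theta v|^2>q^3v^\top J_tv+L^7/2\text{ for some }t\}\big)\le2^{|S|}e^{-\vartheta L^7/2}.$$

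Take a union bound over a $p^{-3}$-net of the unit sphere of $\mathbb R^r$ with at most $e^{CL}$ points. On $\mathcal E_S$, we have $\|\theta^\top\Pi_t\theta-q^3J_t\|\le p^2$. So the bounds on the net imply $\theta^\top\Pi_t\theta\preceq q^3J_t+L^7I$, and hence (5.15).

It follows that $Q_S(\mathcal B_S)\le e^{-L^7/C}$ whenever $|S|\le L^5$. There are at most $e^{3L^6}$ such sets. By (5.16), statement (5.15) holds for the selected set with $P$-probability at least $1-e^{-L^5}$.

**Step 5: Extracting a schedule.** Work on this event with the selected set, and put

$$a_t=\sigma^{-1}|w_t|\Lambda^{-1}g_t,\qquad\text{so that}\qquad H_t=H_{t-1}+\Lambda a_ta_t^\top\Lambda.$$

If $t\in S$, then $a_t=0$. If $t\notin S$, write

$$b_t=\theta^\top\Pi_{t-1}\beta_t+\theta^\top w_t+(\hat x_t-x_t).$$

We have $\|G_{t-1}^{-1/2}\theta^\top\Pi_{t-1}\|\le1$, and both (a) and (b) fail. Therefore

$$|G_{t-1}^{-1/2}b_t|\le|\Pi_{t-1}\beta_t|+\delta+L^{-5/2}\le|\Pi_{t-1}\beta_t|+2\delta.$$

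Since $|w_t|^2+|\Pi_{t-1}\beta_t|^2=1$, this gives $|w_t||G_{t-1}^{-1/2}b_t|\le\frac12+2\delta$. By (5.12) and (5.15),

$$a_t^\top H_{t-1}^{-1}a_t\le\frac{q^3(1+4\delta)^2}{\sigma^2p^2}.$$

At most $n$ of the $a_t$ are nonzero. The schedule $(a_t/\sqrt{2L^7})_{t\le n'}$ thus has cost at most $\kappa'T\log p$, and Theorem 2.1 gives

$$\lambda_{\min}(H_{n'})\le2L^7p^{\kappa'}.$$

By (c) and (5.15), $\theta^\top\hat U\hat U^\top\theta\preceq G_{n'}\preceq q^3H_{n'}$. Since $\theta=UB$ and $\sigma_{\min}(B)^2\ge p/2$,

$$\operatorname{ov}(\hat U,U)\le4q^3L^7p^{\kappa'-1}. \tag{5.17}$$

This proves the first assertion.

For the second, apply (5.17) with $\hat U$ equal to the leading $\lfloor L\rfloor$ right singular vectors of $\hat A$. We obtain a unit vector $u$ in the range of $U$ with $|\hat U^\top u|=o(1)$. If $\|\hat A-A\|_F\ge\lambda_r$, there is nothing to prove. Otherwise $\|\hat A\|_F\le C$, and so

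$$|\hat Au|\le C|\hat U^\top u|+CL^{-1/2}=o(1).$$

Since $|Au|\ge\lambda_r$, we conclude that $\|\hat A-A\|_F\ge\lambda_r-o(1)$. ∎

## References

[1] Aharonov, D. and Shapiro, H. S. (1976). Domains on which analytic functions satisfy quadrature identities. *J. Analyse Math.* **30** 39–73.

[2] Azizyan, M., Krishnamurthy, A. and Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory* **64**. arXiv:1506.00898.

[3] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[4] Cai, T. T. and Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *Ann. Statist.* **43** 102–138.

[5] Chen, Y., Chi, Y. and Goldsmith, A. (2015). Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inform. Theory* **61**. arXiv:1310.0807.

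[6] Dunford, N. and Schwartz, J. T. (1963). *Linear Operators, Part II*, Section XI.6. Interscience.

[7] Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*.

[8] Huang, B., Huang, K., Kakade, S., Lee, J. D., Lei, Q., Wang, R. and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. In *Advances in Neural Information Processing Systems*.

[9] Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. arXiv:2106.01660.

[10] Meyer, R., Musco, C. and Musco, C. (2024). On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In *Proc. SODA*.

[11] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** 385–403.

[12] Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

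[13] Saad-Falcon, A., Ancelin, B. and Romberg, J. (2026). Global convergence of adaptive sensing for principal eigenvector estimation. In *Proc. ICML*. arXiv:2505.10882.

[14] Sakai, M. (1982). *Quadrature Domains*. Lecture Notes in Math. **934**. Springer.

[15] Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* **14** 149–160.

[16] Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*. arXiv:1804.01221.
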